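# Safe Mixture Reuse: How Many Virtual Domains Does a Corpus Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture reuse makes it cheap to re-mix a pretraining corpus by freezing the old domains into a *virtual domain*. The frozen ratios, however, can exclude the mix that a later dataset calls for. We ask how many virtual domains, fixed in advance, keep reuse within $\varepsilon$ of full recomputation whatever data is added. Under the log-linear mixing law with bounded coefficients, we determine the worst-case number up to a constant factor in its logarithm. It is bounded independently of the numbers of domains and tasks. First, under repetition caps that let the corpus fill the token budget $U$ times, the number is $(2U)^{\Theta(1/\varepsilon^2)}$, whether or not virtual domains overlap. Allowing one virtual domain to be subtracted from another lowers it to $(2U)^{\Theta(1/\varepsilon)}$. Second, under a KL penalty of strength $\lambda$, the roles are reversed. Overlap lowers the number from $e^{\Theta(1/(\lambda\varepsilon))}$ to $(e^{1/\lambda}/\varepsilon)^{\Theta(1)}$, and subtraction does not improve this rate.

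## 1 Introduction

The datasets used to train a language model change many times before the final run, and each change calls for a new data mixture. Olmix (Chen et al., 2026) reduces this cost through *mixture reuse*. It merges the unaffected domains into one virtual domain with frozen internal ratios, and then mixes that domain with the new data. Its partial variant unfreezes a few more domains. Since the required number of proxy runs was found to grow linearly with the number of free weights, the number of virtual domains sets the cost.

This leaves open how far a corpus can be collapsed *before the next update is known*. We call a set of virtual domains **$\varepsilon$-safe** if, after any addition of data, mixing over them and the new domains comes within $\varepsilon$ of full recomputation. Keeping all $m$ domains separate is always safe, but it is not evident that a number independent of $m$ can be.

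We show that it can. The reason lies in two components that Olmix adopts for other purposes: repetition caps and a KL penalty. The answer also depends on whether virtual domains must be disjoint, may overlap, or may be combined with negative coefficients.

| | Disjoint groups | Overlapping blends | Signed combinations |
|---|---|---|---|
| Repetition caps | $(2U)^{\Theta(1/\varepsilon^2)}$ | $(2U)^{\Theta(1/\varepsilon^2)}$ | $(2U)^{\Theta(1/\varepsilon)}$ |
| KL penalty | $e^{\Theta(1/(\lambda\varepsilon))}$ | $(e^{1/\lambda}/\varepsilon)^{\Theta(1)}$ | $(e^{1/\lambda}/\varepsilon)^{\Theta(1)}$ |

*Table 1: Worst-case number of virtual domains for $\varepsilon$-safe reuse. All implied constants are absolute.*

**P1: Reuse under repetition caps (§4).**

1. *Does the number grow with the number of domains or tasks?* No. For fixed $\varepsilon$ it is polynomial in $U$, the ratio of usable tokens to requested tokens.
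2. *Can carefully designed overlapping mixes beat a partition?* Only by a constant factor in the exponent, in the worst case.
3. *Can any linear restriction of the mixture space do better?* Yes. Signed combinations replace $1/\varepsilon^2$ by $1/\varepsilon$, and no subspace improves on that.

**P2: Reuse under a KL penalty (§5).** Disjoint groups still need a number exponential in $1/\varepsilon$. Polynomially many overlapping blends suffice, and random tilts of the natural distribution provide them.

## 2 Related Work

**Mixture reuse.** Chen et al. (2026) bound the loss from one virtual domain in terms of how far the optimal ratios move and how strongly old and new domains are coupled. OP-Mix (Hu et al., 2026) also keeps one virtual domain, and its guarantee is relative to the best mix with those ratios frozen. Zhang et al. (2026) measure the effect of merging domains empirically. We know of no earlier bound on the number of virtual domains needed to match full recomputation.

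**Aggregation.** For constant $U$, the first upper bound in Table 1 is essentially the weak regularity lemma of Frieze and Kannan (1999), whose number of parts is optimal by Conlon and Fox (2012). Applied directly, that lemma gives $2^{O(U^2/\varepsilon^2)}$ groups. We reduce the dependence on $U$ to the optimal polynomial one, and our lower bound also covers overlapping parts. Zonotope sparsification (Reis and Rothvoss, 2026) achieves small representations by upweighting generators, which here would violate the caps.

**Communication complexity.** The contrast between $1/\varepsilon^2$ and $1/\varepsilon$ parallels Gap-Hamming on $d$ bits. That problem needs $\Omega(d)$ classical bits (Chakrabarti and Regev, 2012; Vidick, 2012) but only $O(\sqrt d\log d)$ qubits (Buhrman et al., 1998; Nayak and Wu, 1999). The classical bound extends to approximate nonnegative rank by Kol et al. (2014). We need rank bounds that are also tight in the size of the matrix entries, and we prove them directly. The proofs borrow correlation shifting by shared randomness, as in Hadar et al. (2019), and the nuclear-norm method of Razborov (2003).

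**Random features.** Our constructions use three known tools: hyperplane hashing (Kremer et al., 1999; Charikar, 2002), rank reduction by random projection (Lee and Shraibman, 2009), and positive random features (Choromanski et al., 2021).

## 3 The Safe Reuse Problem

### 3.1 Problem Setup

**Domains.** The corpus has $m$ domains with token counts $N_j>0$, treated as real numbers, and natural distribution $\mu_j\propto N_j$. With repetition factor $k$ and $R$ requested tokens, domain $j$ has cap $u_j=kN_j/R$. The **abundance** is $U=\sum_j u_j\ge1$, so $u=U\mu$. The final Olmix corpus has $U\approx25$ at $R=1$T and $U\approx4$ at $R=6$T. An `Add` update appends any number of domains of any sizes.

**Assumptions.** As in the analysis of Olmix, optimization is exact and the log-linear law (Ye et al., 2025) holds on $n$ tasks:
$$F(q)=\frac1n\sum_{i=1}^n\big(c_i+\exp(A_i^\top q)\big).$$
We assume $|A_{ij}|\le1$ for old and new domains. A larger fixed bound changes only constants. Virtual domains may depend on the old columns of $A$, but not on the update.

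**Objectives.** Full recomputation solves one of two problems over mixes $q$ on the updated domain set.

- **Capped:** minimize $F(q)$ subject to $q_j\le kN_j/R$ for every domain.
- **Penalized:** minimize $F(q)+\lambda D_{\rm KL}(q\|q_0)$, where $q_0$ is the updated natural distribution and $0<\lambda\le1$.

### 3.2 Design Choices

A **scheme** of size $s$ consists of mixes $b_1,\dots,b_s\in\triangle^{m-1}$. It restricts the weights on the old domains to a set $\mathcal C$ of combinations $\sum_\ell r_\ell b_\ell$. We compare three types.

- **Groups:** the $b_\ell$ have disjoint supports and $r\ge0$. Full mixture reuse is the case $s=1$, and partial mixture reuse adds singleton groups.
- **Blends:** the $b_\ell$ are arbitrary and $r\ge0$. A library of past mixtures is an example.
- **Signed combinations:** $r\in\mathbb R^s$, so $\mathcal C$ is a subspace.

The resulting $q$ must always be a valid mix, and must respect the caps in the capped problem. We call such a mix **available**. For example, $b_1=[\frac13,\frac13,\frac13]$ and $b_2=[\frac12,\frac12,0]$ give the valid signed combination $2b_1-b_2=[\frac16,\frac16,\frac23]$, which is not a blend. For all three types the mixing law stays log-linear in $r$ and the new weights, so the old corpus contributes $s$ regression variables.

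**Goal.** The **gap** of a scheme is the best objective value of an available mix minus the value of full recomputation. A scheme is $\varepsilon$-safe if its gap is at most $\varepsilon$ after every `Add` update. Let
$$s_{\rm group}\ge s_{\rm blend}\ge s_{\rm signed}$$
be the smallest sizes that suffice for every corpus, with any $m$ and $n$, at a given $U$ or $\lambda$.

## 4 Reuse Under Repetition Caps

### 4.1 Constructions

Let $a_j$ be the $j$th column of $A$. An update affects the old domains only through the total weight left to them and a vector $w$ of task prices. The best response fills domains up to their caps in decreasing order of the score $\langle w,a_j\rangle$. A safe scheme must therefore approximate a threshold rule for every $w$.

**Hashed groups.** Split the corpus into small batches. Divide each batch according to the sides of $O(\log(2U)/\varepsilon^2)$ random hyperplanes on which the columns fall, and use natural ratios within each group.

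**Polynomial subspaces.** Approximate the threshold by a polynomial of degree $O(\log(2U)/\varepsilon)$ in the score, and compress its monomials by random projection. The polynomial has coefficients of both signs, which is where subtraction enters.

### 4.2 Theoretical Analysis

We write $\asymp$ for equality up to absolute constant factors. Appendix B contains the proof.

**Theorem 1.** *There is an absolute $\varepsilon_0>0$ such that, for the capped problem with $U\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\log s_{\rm group}\asymp\log s_{\rm blend}\asymp\frac{\log(2U)}{\varepsilon^2},\qquad \log s_{\rm signed}\asymp\frac{\log(2U)}{\varepsilon}.$$

The proof gives somewhat more.

- **The upper bounds cover every update operator.** An update may keep any subset $S$ of the old domains and add any others, provided the problem stays feasible. The virtual domains are then restricted to $S$. This includes every sequence of `Add`, `Remove`, `Partition` and `Revise` updates, with the affected domains left free.
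- **The bound for groups allows both safeguards.** It holds when a KL penalty of any strength is added to the capped problem.
- **The lower bounds need only one new domain** and $O(\log(2U)/\varepsilon^2)$ tasks.

## 5 Reuse Under a KL Penalty

### 5.1 Constructions

With a KL penalty, the best response to prices $w$ is an exponential tilt of $\mu$ by the scores. Hashed groups again apply, now with $O(1/(\lambda\varepsilon))$ hyperplanes.

**Tilted blends.** Draw Gaussian price vectors. For each one, store the corresponding tilt of $\mu$, with a norm correction and truncation. Every best response is close to a nonnegative combination of these tilts.

### 5.2 Theoretical Analysis

Appendix C contains the proof.

**Theorem 2.** *There is an absolute $\varepsilon_0>0$ such that, for the penalized problem with $0<\lambda\le1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\log s_{\rm group}\asymp\frac1{\lambda\varepsilon},\qquad \log s_{\rm blend}\asymp\log s_{\rm signed}\asymp\frac1\lambda+\log\frac1\varepsilon .$$

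The separation comes from what a scheme records about each domain.

- A partition records a label of $\log_2 s$ bits, so its gap decays like $1/\log s$.
- Blends record $s$ real weights, and their gap decays like a power of $s$.

## 6 Discussion

Repetition caps and the KL penalty each make it possible to collapse a corpus to a size independent of its numbers of domains and tasks. In both cases the disjoint groups used in current practice are far from the smallest safe representation. Caps reward subtraction, while the KL penalty rewards overlap.

**Limitations.** First, the results are worst-case rates with large, unoptimized constants, and we ran no experiments. They concern finely partitioned corpora and promise no savings at 64 domains. Second, the lower bounds limit linear restrictions of the mixture space. They do not bound the proxy runs of other methods, such as swarm reuse. Third, we assume that the mixing law is exact and its old coefficients are known.

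**Future work.** When caps and the penalty act together, we have the upper bound for groups but have not determined the tight rates. The rates for a fixed, small number of tasks are also open.

## References

- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback. STOC, 2004.
- H. Buhrman, R. Cleve and A. Wigderson. Quantum vs. classical communication and computation. STOC, 1998.
- A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
- M. Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.
- M. F. Chen et al. Olmix: A framework for data mixing throughout LM development. arXiv:2602.12237, 2026.
- K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.
- D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. *GAFA*, 2012.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
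- U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
- M. Y. Hu et al. Always learning, always mixing. arXiv:2605.15220, 2026.
- G. Kol, S. Moran, A. Shpilka and A. Yehudayoff. Approximate nonnegative rank is equivalent to the smooth rectangle bound. ICALP, 2014.
- I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
- T. Lee and A. Shraibman. An approximation algorithm for approximation rank. CCC, 2009.
- A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. STOC, 1999.
- A. Razborov. Quantum communication complexity of symmetric predicates. *Izv. Math.*, 2003.
- V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.
- T. Vidick. A concentration inequality for the overlap of a vector on a large set. *Chicago J. Theoret. Comput. Sci.*, 2012.
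- J. Ye et al. Data mixing laws. ICLR, 2025.
- L. Zhang, J. Wang and B. Li. Pick the mixture, not the samples. arXiv:2610.14028, 2026.

## Appendix A: Shared Tools

### A.1 Definitions and Notation

Logarithms are natural, $c,C>0$ are absolute constants, and $\varepsilon\le1/2$. For upper bounds it suffices to prove a gap of $O(\varepsilon)$.

On $\mathbb R^n$ we use $\langle y,y'\rangle=\frac1n\sum_i y_iy_i'$, with norm $\|\cdot\|$ and unit ball $\mathbb B$. Thus $a_j\in\mathbb B$. The ordinary Euclidean norm is $|\cdot|$. Up to a constant, $F(q)=G(Aq)$ with $G(y)=\frac1n\sum_i e^{y_i}$. On $[-1,1]^n$, and with respect to $\langle\cdot,\cdot\rangle$, the function $G$ is $e^{-1}$-strongly convex and $\|\nabla G\|\le e$.

A price vector $w\in\mathbb B$ has **scores** $x_j=\langle w,a_j\rangle$. Put $\beta=e/\lambda$. For any $x\in\mathbb R^m$, let $\mu^x$ be the mix with $\mu^x_j\propto\mu_je^{\beta x_j}$. For $S\subseteq[m]$ and $0\le\rho\le\min\{1,u(S)\}$, let
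$$Q_{S,\rho}=\Big\{q\in\mathbb R^S:0\le q_j\le u_j,\ \sum_j q_j=\rho\Big\}.$$

We use two classical results in the following forms.

- *Bernstein's inequality.* An entire function of exponential type $D$ that is bounded by $1$ on $\mathbb R$ has $i$th derivative bounded by $D^i$ on $\mathbb R$.
- *Johnson–Lindenstrauss.* Any $N$ vectors of norm at most $1$ can be mapped to $O(\delta^{-2}\log 2N)$ dimensions while changing each inner product by at most $\delta$.

### A.2 Reduction Lemmas

**Lemma 1 (Linearization).** *The gap is at most $e\delta$ in each of the following cases.*

*(a) Capped: for all $w,S,\rho$, some $q'\in Q_{S,\rho}\cap\mathcal C|_S$ satisfies $q'^\top x\ge\max_{q\in Q_{S,\rho}}q^\top x-\delta$.*

*(b) Penalized: for all $w$, some mix $p\in\mathcal C$ satisfies $D_{\rm KL}(p\|\mu^x)\le\beta\delta$.*

*Proof.* Fix the new domains at their optimal weights. Let $q^\star$ be the optimal old weights, with total $\rho$. As a function of old weights $q$ of total $\rho$, the objective is $G(Aq+z)+\Omega(q)$ plus a constant. Here $z$ is fixed, $\Omega=0$ in (a), and $\Omega(\rho p)=\lambda\rho D_{\rm KL}(p\|\mu)$ in (b).

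Let $\hat q$ minimize this function over the available old weights of total $\rho$, a nonempty compact convex set. Take $w=-\nabla G(A\hat q+z)/e\in\mathbb B$. By first-order optimality, $\hat q$ also minimizes $\Lambda(q)=-e\,q^\top x+\Omega(q)$ over that set. By convexity of $G$, the gap is at most $\Lambda(\hat q)-\Lambda(q^\star)$.

This proves (a). For (b), note that $\Lambda(\rho p)$ equals $\lambda\rho D_{\rm KL}(p\|\mu^x)$ plus a constant, and $\lambda\beta=e$. ∎

**Lemma 2 (Finitely many prices).** *For $0<\zeta\le1/2$ there are a set $\mathcal N\subset\mathbb B$ with $\log|\mathcal N|\le C\zeta^{-3}$ and a map $y\mapsto\bar y$ from $\mathbb B$ to $\mathcal N$ with the following property. For every $w\in\mathbb B$, the rounded scores $\bar x_j=\langle\bar w,\bar a_j\rangle$ satisfy $\mathbb E_{j\sim\mu}|x_j-\bar x_j|\le\zeta$.*

*Proof.* The operator $y\mapsto\mathbb E_\mu\langle a_j,y\rangle a_j$ is positive semidefinite with trace at most $1$. Let $\Pi$ project onto its top $\min\{n,\lceil9/\zeta^2\rceil\}$ eigenvectors. Then $\mathbb E_\mu\langle w,a_j-\Pi a_j\rangle^2\le\zeta^2/9$.

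Take a $\zeta/3$-net $\mathcal N$ of the unit ball in the range of $\Pi$, of size at most $(9/\zeta)^{\lceil9/\zeta^2\rceil}$. Let $\bar y$ be a net point nearest to $\Pi y$. Then $|\langle\Pi w,\Pi a_j\rangle-\bar x_j|\le2\zeta/3$. ∎

### A.3 Hashing Lemma

For $x\in[-1,1]$, let $X_t(x)=\cos(\pi J/t)$ with $J\sim{\rm Bin}(t,\arccos(x)/\pi)$. Then, for $y>0$ and real $\theta$,
$$\Pr\big[|X_t(x)-x|>y\big]\le2e^{-ty^2/5},\qquad \log\mathbb E\,e^{\theta(X_t(x)-x)}\le\frac{2(|\theta|+\theta^2)}t.\tag{1}$$
The first bound is Hoeffding's inequality. For the second, Taylor's theorem bounds the bias by $\pi^2/(8t)$. The bounded-differences inequality, with differences $\pi/t$, contributes $\theta^2\pi^2/(8t)$.

**Lemma 3.** *Let $M\ge1$, and let $\varphi:[-1,1]^2\to[-M,M]$ be $M$-Lipschitz in its first argument. Suppose $\varphi(x,x)\le0$ and $\mathbb E\,\varphi(x,X_t(x))\le0$ for all $x$. For $0<\zeta\le1/2$, there is a partition of $[m]$ into at most $2^t(M/\zeta)^C$ groups such that every $w\in\mathbb B$ admits $\hat x\in[-1,1]^m$, constant on groups, with $\mathbb E_\mu\varphi(x_j,\hat x_j)\le\zeta$.*

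*Proof.* Dividing $\varphi$ and $\zeta$ by $M$, assume $M=1$. Apply Lemma 2 with $\zeta/2$. It suffices to obtain $\mathbb E_\mu\varphi(\bar x_j,\hat x_j)\le\zeta/2$ for each $\bar w\in\mathcal N$.

Let $\eta=\zeta^2/(16\log(2|\mathcal N|))$. Make each domain with $\mu_j>\eta$ a singleton, with $\hat x_j=\bar x_j$. Pack the rest greedily into at most $1+1/\eta$ batches, each of mass at most $2\eta$.

Extend the $\bar a_j$ to unit vectors using one extra coordinate, and extend $\bar w$ using another. This preserves $\bar x_j$. For each batch, draw $t$ independent uniform hyperplanes through the origin and split the batch by sign pattern. Let $J_j$ count the hyperplanes of $j$'s batch that separate $\bar a_j$ from $\bar w$. Then $\hat x_j=\cos(\pi J_j/t)$ is constant on groups and is distributed as $X_t(\bar x_j)$.

The batches contribute independently to $\mathbb E_\mu\varphi(\bar x_j,\hat x_j)$. Each contribution has nonpositive mean and is bounded in absolute value by the batch's mass. The squared masses sum to at most $2\eta$. By Hoeffding's inequality, the total exceeds $\zeta/2$ with probability at most $e^{-\zeta^2/(16\eta)}=1/(2|\mathcal N|)$. A union bound over $\mathcal N$ gives the partition, and it has at most $2^t(1+2/\eta)\le2^t\zeta^{-C}$ groups. ∎

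### A.4 The Hard Corpus

Both theorems use $2d$ tasks and $2^d$ equally large domains, indexed by $\sigma\in\{\pm1\}^d$, with
$$a_\sigma=\tfrac12(\mathbf 1+\sigma,\ \mathbf 1-\sigma)\in\{0,1\}^{2d}.$$
The update $\omega\in\{\pm1\}^d$ adds one domain with column $-a_\omega$.

Write a mix as $q=[(1-\theta)p,\ \theta]$ and let $y=\mathbb E_{\sigma\sim p}\,\sigma$. The coordinates of $Aq$ are
$$\tfrac12-\theta\pm\tfrac12\big((1-\theta)y_i-\theta\omega_i\big),\qquad i\in[d].\tag{2}$$
In particular, at $\theta=1/2$,
$$G(Aq)=\frac1d\sum_{i=1}^d\chi(\omega_iy_i),\qquad \chi(g)=\cosh\frac{1-g}4.\tag{3}$$

## Appendix B: Proof for Theorem 1

### B.1 Upper Bound Lemmas

**Lemma 4 (Groups).** *Some scheme of $(2U)^{O(1/\varepsilon^2)}$ groups has gap at most $6e\varepsilon$, with or without an additional KL penalty.*

*Proof.* Let $t=\lceil5\varepsilon^{-2}\log(2U)\rceil$. Integrating the tail bound in (1),
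$$\mathbb E\big(|X_t(x)-x|-\varepsilon\big)_+\le\frac5{t\varepsilon}e^{-t\varepsilon^2/5}\le\frac\varepsilon U.$$
Apply Lemma 3 with $\varphi(x,y)=(|y-x|-\varepsilon)_+-\varepsilon/U$, $M=2$ and $\zeta=\varepsilon/U$. For each $w$ this gives $\sum_ju_j(|\hat x_j-x_j|-\varepsilon)_+\le2\varepsilon$. Hence $|q^\top(x-\hat x)|\le3\varepsilon$ for all $q\in Q_{S,\rho}$.

Let the virtual domains be $\mu$ conditioned on each group. Given the optimal old weights $q$, form $q'$ by spreading each group's weight over its members in $S$ in proportion to $\mu$. Then $q'$ is available and respects the caps. By the log-sum inequality, its KL penalty is no larger.

Since $q'^\top\hat x=q^\top\hat x$, we have $|\langle w,A(q-q')\rangle|\le6\varepsilon$ for every $w\in\mathbb B$. So $F$ increases by at most $6e\varepsilon$. ∎

**Lemma 5 (Signed combinations).** *Some signed scheme of size $(2U)^{O(1/\varepsilon)}$ has gap at most $9e\varepsilon$.*

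*Proof.* **Step 1: a smooth threshold.** Let $\kappa=\lceil\log(2U)\rceil$, and let $Y$ have density proportional to $(\sin y/y)^{2\kappa}$. Integrating over $[-1,1]$ shows that the normalizer is at least $2(0.84)^{2\kappa}$. So, for $y\ge2$,
$$y\Pr[Y>y]\le\frac{y^{2-2\kappa}}{2(0.84)^{2\kappa}}\le2e^{-\kappa}\le\frac1U.$$
Thus $P(x)=\Pr[Y\le2x/\varepsilon]$ satisfies
$$|x|\cdot\big|P(x)-\mathbf 1[x>0]\big|\le\varepsilon/U\qquad\text{for }|x|\ge\varepsilon.\tag{4}$$
The function $P$ is entire of exponential type $D=4\kappa/\varepsilon$. By Bernstein's inequality, for every real $\tau$ we can write $P(x-\tau)=\sum_{i\ge0}P_i(\tau)x^i$ with $|P_i(\tau)|\le D^i/i!$.

**Step 2: the subspace.** Apply Lemma 2 with $\zeta=\varepsilon/U$. Let $K=\lceil\log_2(2e^{2D}/\zeta)\rceil$, so that $\sum_{i>K}D^i/i!\le2^{-K}e^{2D}\le\zeta/2$.

For each $i\le K$, apply Johnson–Lindenstrauss to $\{y^{\otimes i}:y\in\mathcal N\}$. This gives a map $\Phi_i$ into $O(e^{2D}\zeta^{-5})$ dimensions with
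$$\big|\Phi_i(y)^\top\Phi_i(y')-\langle y,y'\rangle^i\big|\le\zeta e^{-D}/2\qquad(y,y'\in\mathcal N).$$
Let $E\subseteq\mathbb R^m$ be spanned by $\mathbf 1$ and the coordinates of the maps $j\mapsto\Phi_i(\bar a_j)$. Set $\mathcal C=\{u\odot h:h\in E\}$, where $\odot$ is the entrywise product. This subspace contains the strictly positive vector $u$, so it has a basis of mixes. Its dimension is $(2U)^{O(1/\varepsilon)}$.

For all $w$ and $\tau$, some $\tilde h\in E$ is entrywise within $\zeta$ of $P(\bar x_j-\tau)$. Then $h=(\tilde h+\zeta\mathbf 1)/(1+2\zeta)$ lies in $E\cap[0,1]^m$ and is entrywise within $2\zeta$ of $P(\bar x_j-\tau)$.

**Step 3: safety.** Fix $w,S,\rho$. If $\rho\in\{0,u(S)\}$, then $Q_{S,\rho}$ is a single point of $\mathcal C|_S$. Otherwise choose $\tau$ so that $q^\circ_j=u_jP(\bar x_j-\tau)$ has total $\rho$ on $S$. For any $q\in Q_{S,\rho}$,
$$(q-q^\circ)^\top\bar x=\sum_{j\in S}(q_j-q_j^\circ)(\bar x_j-\tau)\le3\varepsilon.$$
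Indeed, the terms with $|\bar x_j-\tau|<\varepsilon$ contribute at most $2\varepsilon$, and by (4) each other term is at most $u_j\varepsilon/U$.

On $S$, the vector $u\odot h$ is within $2\varepsilon$ of $q^\circ$ in $\ell_1$. Move it along the segment toward $0$ or toward $u$ until its total is $\rho$. This moves it by at most another $2\varepsilon$ and yields $q'\in Q_{S,\rho}\cap\mathcal C|_S$.

Finally, replacing $\bar x$ by $x$ changes the value of any point of $Q_{S,\rho}$ by at most $U\zeta=\varepsilon$. So $(q-q')^\top x\le9\varepsilon$, and Lemma 1(a) applies. ∎

### B.2 Correlation Lemmas

Let $V\ge2$, $v=\log V$ and $L=\log(sV)$. Let $f:\{\pm1\}^d\times\{\pm1\}^d\to[0,V]$ have mean $1$ under the uniform distribution. Define
$$\gamma=\frac1d\,\mathbb E\big[f(\omega,\sigma)\,\omega^\top\sigma\big],\qquad \phi_f(z)=\mathbb E\Big[f(\omega,\sigma)\prod_{i}(1+z\omega_i\sigma_i)\Big].$$
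Then $\phi_f(0)=1$ and $\phi_f'(0)=d\gamma$. For $t\in[-1,1]$, $\phi_f(t)$ is the mean of $f$ over $t$-correlated pairs. It therefore lies in $[0,V]$, and is positive when $|t|<1$.

**Lemma 6 (Nonnegative rank).** *If $f$ is a sum of $s$ nonnegative rank-one matrices, then $\gamma\le7\sqrt{Lv}/d$.*

*Proof.* **Step 1: one product.** Let $g(\omega,\sigma)=g_1(\omega)g_2(\sigma)\le M$, where $g_1,g_2\ge0$ have mean $1$. We claim that
$$\phi_g''(0)-\phi_g'(0)^2\ge-5\log M.\tag{5}$$
For $i=1,2$, draw a sign vector with density $g_i$ and multiply its coordinates by independent copies of $|N(0,1)|$. The resulting vector has density at most $\max g_i$ relative to the standard Gaussian. Let $z_i$ be its mean, $\Sigma_i\succ0$ its covariance, and $W_i=\Sigma_i+z_iz_i^\top$.

Each $W_i$ has unit diagonal. Since Gaussians maximize entropy for a given covariance, the vector's KL divergence from the standard Gaussian is at least $-\frac12\log\det\Sigma_i$. It is also at most $\log\max g_i$. Hence $\log\det(\Sigma_1\Sigma_2)\ge-2\log M$.

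Using $\mathbb E|N(0,1)|=\sqrt{2/\pi}$, we have $\frac2\pi\phi_g'(0)=z_1^\top z_2$ and $\frac4{\pi^2}\phi_g''(0)=\operatorname{tr}(W_1W_2)-d$. Therefore
$$\frac4{\pi^2}\big(\phi_g''(0)-\phi_g'(0)^2\big)\ge\operatorname{tr}(\Sigma_1\Sigma_2)-d\ge\log\det(\Sigma_1\Sigma_2)\ge-2\log M.$$
The first inequality drops $z_1^\top\Sigma_2z_1+z_2^\top\Sigma_1z_2\ge0$. The second applies $x-1\ge\log x$ to the eigenvalues of $\Sigma_1\Sigma_2$, which are positive. As $\pi^2/2<5$, this proves (5) in every dimension.

**Step 2: shifting the correlation.** Fix $t\in[0,1/2]$ and put $H=\log\phi_f$. Let $Z$ be a random restriction that, independently for each $i$ and with probability $t$, sets $\omega_i=\sigma_i$ to a uniform sign. Then
$$\phi_f\big(t+(1-t)h\big)=\mathbb E_Z\,\phi_{f|Z}(h).$$
Dropping zero terms, write $f|Z=\sum_{\ell}\pi_{Z\ell}\,g_{Z\ell}$ with at most $s$ terms, where $\pi_{Z\ell}>0$ and $g_{Z\ell}$ is a product density. Nonnegativity gives $g_{Z\ell}\le V/\pi_{Z\ell}$.

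The weights $\nu(Z,\ell)=\Pr[Z]\,\pi_{Z\ell}/\phi_f(t)$ sum to $1$. By (5) and two applications of Jensen's inequality,
$$(1-t)^2H''(t)=\mathbb E_\nu\phi''_{g_{Z\ell}}(0)-\big(\mathbb E_\nu\phi'_{g_{Z\ell}}(0)\big)^2\ge-5\,\mathbb E_\nu\log\frac V{\pi_{Z\ell}}\ge-5\log\frac{sV}{\phi_f(t)}.$$
Thus $H''(t)\ge-20L$ wherever $H(t)\ge0$.

**Step 3: growth.** Let $t_0=\sqrt{v/(10L)}<1/2$, and suppose $H'(0)>20Lt_0$. Up to the first zero of $H'$ we have $H\ge0$, and hence $H''\ge-20L$. So $H'$ has no zero in $[0,t_0]$, and
$$H(t_0)>20Lt_0^2-10Lt_0^2=v.$$
This contradicts $\phi_f\le V$. Therefore $d\gamma=H'(0)\le2\sqrt{10Lv}$. ∎

**Lemma 7 (Rank).** *If $f$ has rank at most $s$, then $\gamma\le\frac14\sqrt{v/d}+CL/d$.*

*Proof.* Assume $\gamma>0$ and write $\phi=\phi_f$. We first establish three estimates:
$$\log\phi(\gamma)\ge\frac{d\gamma^2}2,\qquad \log|\phi({\rm i}\tau)|\le\frac{d\tau^2}2\ \ (\tau\in\mathbb R),\qquad \log|\phi(z)|\le v+2L|z|\ \ (|z|\le\tfrac12).\tag{6}$$

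For the first, Jensen's inequality under the density $f$ gives
$$\log\phi(\gamma)\ge d\Big[\tfrac{1+\gamma}2\log(1+\gamma)+\tfrac{1-\gamma}2\log(1-\gamma)\Big]\ge d\gamma^2/2.$$
The second follows from $f\ge0$, $\mathbb Ef=1$ and $|1\pm{\rm i}\tau|=\sqrt{1+\tau^2}$.

For the third, expand $\phi(z)=\sum_{I\subseteq[d]}z^{|I|}\,\mathbb E[f\prod_{i\in I}\omega_i\sigma_i]$. These expectations are the diagonal entries of the matrix $2^{-d}f$ in the orthonormal Walsh basis. Their absolute values sum to at most its nuclear norm, which is at most $\sqrt{s\,\mathbb Ef^2}\le\sqrt{sV}$. So $\log|\phi|\le L$ on the unit disc, while $\log|\phi|\le v$ on $[-1,1]$.

On the upper half-disc, $\frac2\pi\arg\frac{1+z}{1-z}$ is bounded and harmonic. It equals $0$ on the diameter and $1$ on the arc, and it is at most $\frac4\pi\operatorname{artanh}|z|\le2|z|$ for $|z|\le1/2$. The maximum principle and conjugation symmetry now give the third estimate.

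Let $B=e^{64}$. If $B\gamma>1$, the first estimate and $\phi(\gamma)\le V$ give $\gamma\le B\gamma^2\le2Bv/d$, as required.

Otherwise, consider $\xi\mapsto\phi\big(\frac\gamma4(\xi-1/\xi)\big)$ on the annulus $1\le|\xi|\le B$. By (6), its log-modulus is at most $d\gamma^2/8$ on the inner circle and at most $v+LB\gamma$ on the outer circle. At $\xi=2+\sqrt5<e^{3/2}$ it equals $\phi(\gamma)$. Hadamard's three-circle theorem gives
$$\frac{d\gamma^2}2\le\frac{d\gamma^2}8+\frac{3/2}{64}(v+LB\gamma).$$
Thus $16d\gamma^2\le v+LB\gamma$, and so $\gamma\le\frac14\sqrt{v/d}+BL/(16d)$. ∎

### B.3 Completing the Proof

Lemmas 4 and 5 give the upper bounds. For the lower bounds, let $V=2U$ and $\kappa=\lfloor\log_2V\rfloor$. Let $d_0$ be the largest odd integer at most $(400\varepsilon)^{-2}$, and put $d=\kappa d_0$. We have $\kappa\log2\le v\le1.4\kappa$. So, for small $\varepsilon_0$,
$$d\asymp v/\varepsilon^2,\qquad 320\varepsilon<\sqrt{v/d}\le1.$$
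Use the hard corpus with abundance $U$, and give the new domain cap $1/2$.

Old columns are nonnegative and the new column is nonpositive. Raising $\theta$ to $1/2$ while scaling down the old weights therefore keeps a mix available and does not increase $F$. So we may take $\theta=1/2$, and the caps become $2^dp(\sigma)\le V$.

**Full recomputation.** Split the coordinates into $\kappa$ blocks of length $d_0$. Let $p$ be uniform on those $\sigma$ that agree with $\omega$ on a majority of every block. Its density is at most $2^\kappa\le V$, so it is feasible.

If $T$ is a sum of $d_0$ independent signs, Hölder's inequality and $\mathbb ET^4\le3d_0^2$ give $\mathbb E|T|\ge\sqrt{d_0/3}$. Hence, for all $i$,
$$\omega_iy_i=\mathbb E|T|/d_0\ge0.45\sqrt{v/d}.$$
The function $\chi$ is decreasing on $[-1,1]$, so by (3) the optimal value of $G$ is at most $\chi(0.45\sqrt{v/d})$.

**Reuse.** Let $p_\omega$, with mean $y_\omega$, be the best old mix of an $\varepsilon$-safe scheme after update $\omega$. By (3) and convexity, its value is at least $\chi(\omega^\top y_\omega/d)$. Since $\chi'\le-1/32$ on $[-1,1/2]$ and $\sqrt{v/d}/320>\varepsilon$, safety forces
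$$\omega^\top y_\omega/d>0.35\sqrt{v/d}\qquad\text{for every }\omega.\tag{7}$$
So $f(\omega,\sigma)=2^dp_\omega(\sigma)$ takes values in $[0,V]$, has mean $1$, and has $\gamma>0.35\sqrt{v/d}$.

For blends, $f$ is a sum of $s$ nonnegative rank-one matrices, and Lemma 6 gives $L\ge d/400\ge cv/\varepsilon^2$. For signed combinations, $f$ has rank at most $s$, and Lemma 7 gives $L\ge c\sqrt{vd}$, which is of order $v/\varepsilon$. Since $\log s=L-v$, both lower bounds follow when $\varepsilon_0$ is small. ∎

**Remark.** Partial mixture reuse does no better on this corpus, even if it chooses which domains to unfreeze after seeing the update. The uniform mix is optimal before the update, and unfreezing $t$ of its domains gives $|y_i|\le Vt2^{-d}$. By (7), this requires $t\ge(2U)^{c/\varepsilon^2}$.

## Appendix C: Proof for Theorem 2

### C.1 Upper Bound Lemmas

**Lemma 8 (Groups).** *Some scheme of $e^{O(1/(\lambda\varepsilon))}$ groups has gap at most $4e\varepsilon$.*

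*Proof.* Let $t=\lceil12\beta/\varepsilon\rceil$. By (1), $\mathbb E\cosh(2\beta(X_t(x)-x))\le e^{\beta\varepsilon}$. Apply Lemma 3 with
$$\varphi(x,y)=e^{\beta x}\big(\cosh(2\beta(y-x))-e^{\beta\varepsilon}\big),\qquad M=e^{7\beta},\qquad\zeta=\varepsilon e^{-\beta}.$$
Dividing its conclusion by $\mathbb E_\mu e^{\beta x_j}\ge e^{-\beta}$ gives
$$\mathbb E_{\mu^x}\cosh\big(2\beta(\hat x_j-x_j)\big)\le e^{\beta\varepsilon}+\varepsilon\le e^{2\beta\varepsilon}.$$
Use natural ratios within groups, so that $\mu^{\hat x}\in\mathcal C$. The function $K(\theta)=\log\mathbb E_{\mu^x}e^{\theta\beta(\hat x_j-x_j)}$ is convex with $K(0)=0$. Hence
$$D_{\rm KL}(\mu^{\hat x}\|\mu^x)=K'(1)-K(1)\le K(2)-2K(1)\le K(2)+K(-2)\le4\beta\varepsilon,$$
where the last step uses the AM–GM inequality. Lemma 1(b) applies. ∎

**Lemma 9 (Blends).** *Some scheme of $(e^{1/\lambda}/\varepsilon)^{O(1)}$ blends has gap at most $6e\varepsilon$.*

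*Proof.* Apply Lemma 2 with $\zeta=\varepsilon e^{-2\beta}$. Let $g$ be a standard Gaussian for $\langle\cdot,\cdot\rangle$, and define
$$\psi(y)=\exp\big(\sqrt\beta\langle g,y\rangle-\beta\|y\|^2/2\big).$$
For $y,y'\in\mathbb B$ we have $\mathbb E\,\psi(y)\psi(y')=e^{\beta\langle y,y'\rangle}$ and $\mathbb E\,\psi(y)^3\le e^{3\beta}$.

Put $\tilde\psi=\min\{\psi,T\}$ with $T=4e^{4\beta}/\varepsilon$. Truncation lowers $\psi(y)\psi(y')$ by at most $\psi(y)\psi(y')(\psi(y)+\psi(y'))/T$. By Hölder's inequality, this has mean at most $\varepsilon e^{-\beta}/2$. Hoeffding's inequality and a union bound then give $s=O(T^4e^{2\beta}\varepsilon^{-2}\log(2|\mathcal N|))$ samples with
$$1-\varepsilon\le\frac{\frac1s\sum_\ell\tilde\psi_\ell(y)\tilde\psi_\ell(y')}{e^{\beta\langle y,y'\rangle}}\le1+\varepsilon\qquad(y,y'\in\mathcal N).$$

Take $b_\ell(j)\propto\mu_j\tilde\psi_\ell(\bar a_j)$. Given $w$, define $\hat x$ by $e^{\beta\hat x_j}=\frac1s\sum_\ell\tilde\psi_\ell(\bar w)\tilde\psi_\ell(\bar a_j)$. Then $\mu^{\hat x}\in\mathcal C$ and $|\hat x_j-\bar x_j|\le\varepsilon$. Also $\mu^x\le e^{2\beta}\mu$ and $\mu^{\hat x}\le3e^{2\beta}\mu$. Bounding the divergence by its symmetrization,
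$$D_{\rm KL}(\mu^{\hat x}\|\mu^x)\le\beta(\mu^{\hat x}-\mu^x)^\top(\hat x-x)\le\beta\big(2\varepsilon+4e^{2\beta}\zeta\big)=6\beta\varepsilon.$$
Lemma 1(b) applies. ∎

### C.2 Lower Bound Lemma

**Lemma 10.** *Let $d$ be an integer with $1\le\lambda d\le1/(3200\varepsilon)$. There is $0<h\le1/7$, with $\alpha=\tanh h\ge1/(10\lambda d)$, for which the following holds. Put*
$$p^\star_\omega(\sigma)=2^{-d}e^{h\omega^\top\sigma}/\cosh^dh.$$
*For each $\omega$, every $\varepsilon$-safe scheme for the hard corpus contains a mix $p_\omega\in\mathcal C$, with mean $y_\omega$, such that*
$$D_{\rm KL}(p_\omega\|p_\omega^\star)\le d\alpha^2/8,\qquad |y_\omega-\alpha\omega|^2\le d\alpha^2/4.\tag{8}$$

*Proof.* Let $h>0$ solve $2\lambda dh=\sinh((1-\tanh h)/4)$. Then $h\le1/(7\lambda d)\le1/7$. Substituting back gives $h\ge3/(28\lambda d)$, and so $\alpha\ge0.99h\ge1/(10\lambda d)$.

The mix $p^\star_\omega$ has mean $\alpha\omega$. At $q^\star=[\frac12p^\star_\omega,\frac12]$, (2) shows that the derivative of $F$ in $q_\sigma$ is a constant minus
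$$\frac{\sinh((1-\alpha)/4)}{2d}\,\omega^\top\sigma=\lambda h\,\omega^\top\sigma.$$
The derivative of the penalty is a constant plus the same quantity. So the objective has equal partial derivatives in all old domains.

The partial derivative in the new domain differs from these by a constant minus $\lambda\log N_{\rm new}$. Choose the size $N_{\rm new}$ so that this difference vanishes. Then $q^\star$ is optimal, and the excess objective of any mix $q=[(1-\theta)p,\theta]$ is at least
$$\frac1{2e}\|A(q-q^\star)\|^2+\lambda D_{\rm KL}(q\|q^\star)\ge\frac{(\theta-1/2)^2}{2e}+\lambda(1-\theta)D_{\rm KL}(p\|p^\star_\omega).$$
Here we used strong convexity of $G$, the chain rule for KL divergence, and the fact that the coordinates in (2) average to $1/2-\theta$.

An excess of at most $\varepsilon\le1/3200$ forces $\theta\le3/4$. Hence
$$D_{\rm KL}(p\|p^\star_\omega)\le\frac{4\varepsilon}\lambda\le\frac1{800\lambda^2d}\le\frac{d\alpha^2}8.$$
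Because $p^\star_\omega$ is a product distribution, this divergence is at least the sum of the marginal divergences. Pinsker's inequality in each coordinate gives the second bound in (8). ∎

### C.3 Completing the Proof

Lemmas 8 and 9 give the upper bounds. For the lower bounds, assume $\varepsilon\le1/6400$. Lemma 10 then applies to both
$$d_1=\lfloor1/(3200\lambda\varepsilon)\rfloor\qquad\text{and}\qquad d_2=\lceil1/\lambda\rceil.$$

**Groups.** Take $d=d_1$. Let $z_\ell$ be the mean of $b_\ell$, and let $K_\ell=D_{\rm KL}(b_\ell\|\mu)$. As above, $|z_\ell|^2\le2K_\ell$. Since $e^{-K_\ell}\le\mu(\operatorname{supp}b_\ell)$, disjointness gives $\sum_\ell e^{-K_\ell}\le1$. For $p_\omega=\sum_\ell r_\ell b_\ell$, disjointness also gives
$$D_{\rm KL}(p_\omega\|p^\star_\omega)=\sum_\ell r_\ell\big(\log r_\ell+D_{\rm KL}(b_\ell\|p^\star_\omega)\big)\ge-\log\sum_\ell\frac{e^{-K_\ell+h\omega^\top z_\ell}}{\cosh^dh}.$$
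Combine this with (8) and $\alpha\le h$, exponentiate, and average over $\omega$. Using $\mathbb E_\omega e^{h\omega^\top z_\ell}\le e^{h^2K_\ell}$, Hölder's inequality, and $\log\cosh h\ge h^2/3$, we obtain
$$e^{-dh^2/8}\le\frac{\sum_\ell e^{-(1-h^2)K_\ell}}{\cosh^dh}\le s^{h^2}e^{-dh^2/3}.$$
Therefore $\log s\ge d_1/5\ge c/(\lambda\varepsilon)$.

**Signed combinations: dependence on $\varepsilon$.** Take $d=d_1$. All the $y_\omega$ lie in the subspace $Y$ spanned by the means of the $b_\ell$. By (8), $\operatorname{dist}(\omega,Y)^2\le d/4$ for every $\omega$. The average of this squared distance is $d-\dim Y$. Hence $s\ge3d_1/4\ge c/\varepsilon$.

**Signed combinations: dependence on $\lambda$.** Take $d=d_2$. Then $\alpha\ge1/20$, and (8) gives $\omega^\top y_\omega\ge\alpha d/2\ge d/40$.

Among the $p_\omega$, choose a basis of their span with maximal volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2004). By Cramer's rule, every $p_\omega$ has coefficients in $[-1,1]$ in this basis. So $p_\omega\le s\nu$, where $\nu$ is the average of the basis mixes. With $t=1/40$, Jensen's inequality gives
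$$e^{td/40}\le\mathbb E_\omega\mathbb E_{\sigma\sim p_\omega}e^{t\omega^\top\sigma}\le s\,\mathbb E_{\sigma\sim\nu}\mathbb E_\omega e^{t\omega^\top\sigma}\le s\,e^{dt^2/2}.$$
Thus $\log s\ge1/(3200\lambda)$.

The worst-case size satisfies both bounds. So, for small $\varepsilon_0$,
$$\log s_{\rm blend}\ge\log s_{\rm signed}\ge c\Big(\frac1\lambda+\log\frac1\varepsilon\Big).\qquad∎$$
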